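# Robust equivariant kernel regression for functional ergodic data: normality without symmetry and Berry–Esseen bounds of exact order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a kernel M-estimator that fits conditional location and scale jointly when the covariate is functional. We assume that the response depends on the past only through the current covariate, that the squared kernel weights obey a law of large numbers, and that the conditional law is weakly continuous. After bias centring, the studentized estimator is then asymptotically normal for every atomless conditional law, with no symmetry, density or moments. Up to terms measuring the variation of that law over the window, the normal approximation has error $O(1/(\lambda\sqrt N))$, where $N$ is the local sample size and $\lambda$ is an explicit index of the law. This rate is proved for conditionally independent responses, and under arbitrary feedback for the estimator built on the first $N$ visits to the window. Its order is exact in both $N$ and $\lambda$. If the errors are sign-symmetric given the design and the kernel weights are comparable, the error is at most $C/\sqrt N$ plus a bias term, with $C$ independent of their law. The scale estimate need not converge.

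**Keywords:** Berry–Esseen bound · Ergodic data · Functional data · Robust equivariant regression · Unknown scale.

**Mathematics Subject Classification:** Primary 62G35 · Secondary 62G20.

## 1. Introduction

Kernel M-estimators regress a scalar response on a curve while limiting the effect of outliers. To be independent of the unit of measurement, they must be combined with an estimate of the conditional scale. This paper concerns the effect of that estimate on inference.

Robust functional regression with a known scale was studied by Azzedine et al. (2008) for independent data. Gheriballah et al. (2013) treated the ergodic framework of Laïb and Louani (2010). For finite-dimensional covariates, estimated scales appear in Härdle and Tsybakov (1988), Boente and Fraiman (1990) and Zhao et al. (2014). For functional covariates, Boente and Vahnovan (2015) and Mebsout et al. (2020) obtained consistency rates.

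The closest results are those of Attouch et al. (2019) and Theorem 4.2 of Almanjahie et al. (2020). The latter states asymptotic normality for functional ergodic data. It assumes that the conditional law is symmetric, that the population estimating equation is smooth, and that the location and scale estimates are consistent. It gives no rate.

Symmetry matters because, without it, the scale estimate generally enters the limit at first order (Carroll, 1978). For independent samples, locally uniform normal limits with unknown scale are due to Davies (1998), Salibián-Barrera and Zamar (2004) and Dudley et al. (2009). Berry–Esseen bounds for M-estimators, with constants that depend on the law, are given by Bentkus et al. (1997) and Shao and Zhang (2022).

Our objective is to remove the three assumptions above and to determine how the normal approximation depends on the response law. We replace the local median absolute deviation by a jointly estimated scale, and we obtain three results.

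1. Under a Markov-type condition, weak continuity of the conditional law and a law of large numbers for the weights, normality holds without symmetry (Theorem 4.2). It extends to a class of bounded monotone scores that includes Huber's (Corollary 4.3).
2. For conditionally independent responses, or for the first $N$ visits to the window, the error is $O(1/(\lambda\sqrt N))$ up to oscillation terms. This order is attained (Theorems 4.4 and 4.5).
3. For sign-symmetric errors and comparable weights, the factor $1/\lambda$ disappears. Apart from a bias term, no regularity or consistency of the scale is needed (Theorem 4.6).

To our knowledge, the exact order in item 2 and the law-free bound in item 3 are new even for an independent location sample.

Section 2 defines the estimator, Section 3 lists the hypotheses, and Section 4 states the results. Section 5 gives confidence intervals and examples, and Section 6 concludes. All proofs are in the Appendix.

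## 2. The robust equivariant estimator and its functional

Let $(X_i,Y_i)$ be a stationary ergodic process in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Fix $a\in(0,1)$ and set
$$\psi(y)=\frac{y}{\sqrt{1+y^2}},\qquad \chi(y)=\frac1{\sqrt{1+y^2}} .$$
Call a law $G$ on $\mathbb R$ *regular* if the system
$$\int\psi\Big(\frac{y-t}{s}\Big)dG(y)=0,\qquad \int\chi\Big(\frac{y-t}{s}\Big)dG(y)=a \tag{1}$$
has a solution with $s>0$. Denote this solution by $z(G)=(\theta(G),\sigma(G))$. It is affine equivariant.

System (1) is a smooth form of Proposal 2 of Huber (1964). The underlying convex criterion was also used by Sun (2021). It defines a geometric quantile (Chaudhuri, 1996) of a planar law carried by a line.

Write $Gf=\int f\,dG$, and let $e_1,e_2$ be the standard basis of $\mathbb R^2$. For $z=(t,s)$, evaluate $\psi$ and $\chi$ at $(y-t)/s$ and put
$$r_z(y)=\|(t-y,s)\|,\qquad U_z=(-\psi,\chi)^\top,\qquad V_z=(\chi,\psi)^\top,\qquad H_G(z)=G\big(V_zV_z^\top/r_z\big).$$
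Then (1) reads $GU_z=ae_2$, and $H_G(z)$ is the Jacobian of $z\mapsto GU_z$. With $H=H_G(z(G))$ and $U=U_{z(G)}$, define
$$v(G)=H^{-1}e_1,\qquad \Sigma^2(G)=G\{v(G)\cdot(U-ae_2)\}^2,\qquad \lambda(G)=\text{least eigenvalue of }\sigma(G)H .$$
The matrix $\sigma(G)H$ has trace $a$. Hence $\lambda(G)<1$, and $\lambda(G)$ lies between $1/a$ and $2/a$ times the determinant
$$\frac12\iint (y-y')^2\chi(y)^3\chi(y')^3\,dG_0(y)\,dG_0(y'), \tag{2}$$
where $G_0$ is $G$ standardized by $z(G)$.

Fix $x\in\mathcal F$, a bandwidth $h$, and a measurable kernel $K:[0,\infty)\to[0,1]$ vanishing on $[1,\infty)$. Put
$$K_i=K\big(d(x,X_i)/h\big),\qquad w_i=\frac{K_i}{\sum_{j\le n}K_j},\qquad N=\sum_{i\le n}K_i^2,\qquad \tau^2=\sum_{i\le n}w_i^2 .$$
Note that $w_i/\tau=K_i/\sqrt N$ and $\tau\le N^{-1/2}$.

Let $\hat G$ give mass $w_i$ to $Y_i$. The estimator is $\hat z=(\hat\theta,\hat s)=z(\hat G)$. With $R_i=(Y_i-\hat\theta)/\hat s$, we use two standard errors:
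$$\widehat{se}^{\,2}=\sum_i w_i^2\{v(\hat G)\cdot(U_{\hat z}(Y_i)-ae_2)\}^2,\qquad \widehat{se}_0^{\,2}=\frac{\hat s^2\sum_i w_i^2\psi^2(R_i)}{\{\sum_i w_i\psi'(R_i)\}^2}.$$
The first accounts for the estimation of the scale. The second is the usual one under symmetry. If $\hat G$ is undefined or not regular, we set $\hat s=0$. Undefined studentized statistics are set to $0$.

## 3. Notation, hypotheses and comments

The constants $c,C>0$, and those implicit in $O(\cdot)$, depend only on $a$ unless stated otherwise. Let $\mathcal D(T)=\sup_y|\mathrm P(T\le y)-\Phi(y)|$, and let $\mathcal D_X(T)$ be the same distance conditionally on $X_1,\dots,X_n$.

Let $B(x,h)$ be the open ball, $\phi(h)=\mathrm P(X_1\in B(x,h))$, and $m=\#\{i\le n:X_i\in B(x,h)\}$. Put $\bar n=n\mathrm EK_1^2$.

We identify laws with their distribution functions. With $\nu(dy)=dy/(1+y^2)$ and $G$ regular, define
$$\delta_G(F,F')=\int|F-F'|\big(\theta(G)+\sigma(G)y\big)\,\nu(dy).$$

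Let $F_u$ be the law of $Y$ given $X=u$. When $F_x$ is regular, write $\theta(x)=\theta(F_x)$, $\sigma(x)=\sigma(F_x)$ and $\lambda=\lambda(F_x)$. Let $F^+$ and $F^-$ be the pointwise supremum and infimum of $F_u$ over $B(x,h)$, and put
$$\omega=\int(F^+-F^-)\big(\theta(x)+\sigma(x)y\big)\,\nu(dy),\qquad \bar G=\sum_iw_iF_{X_i},\qquad B_n=\theta(\bar G)-\theta(x).$$

The law of the process may change with $n$. Each result uses some of the following hypotheses.

**(H1)** Given $X_i$ and $(X_j,Y_j)_{j<i}$, the response $Y_i$ has law $F_{X_i}$. The law $F_x$ is regular.

**(H2)** $\bar n\to\infty$ and $N/\bar n\to1$ in probability.

**(H3)** $\bar n\lambda^2\to\infty$ and $\omega/\lambda\to0$.

**(H4)** Given $X_1,\dots,X_n$, the responses are independent with laws $F_{X_i}$. The law $F_x$ is regular.

**(H5)** $Y_i=\theta(X_i)+\varepsilon_i$ for a measurable function $\theta$, with $\varepsilon_i\ne0$ a.s. Given $X_1,\dots,X_n$, the law of $(\varepsilon_1,\dots,\varepsilon_n)$ is invariant under sign changes of any coordinates.

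**Remark.** Hypothesis (H1) is the distributional form of (A4) in Almanjahie et al. (2020). It permits feedback from past responses to future covariates.

Hypothesis (H2) is the law of large numbers that those authors draw from their (A2), (A5) and (A6). For a fixed process it holds when $h\to0$, $\bar n\to\infty$, $K$ is nonincreasing and right-continuous, and $\mathrm P(X_1\in B(x,r)\mid\text{past})/\phi(r)$ converges in $L^1$ as $r\to0$. Indeed, $\mathrm E(K_1^2\mid\text{past})/\mathrm EK_1^2$ is a mixture of these ratios, so the ergodic theorem applies. The martingale remainder has variance at most $\bar n$.

For a fixed process with $h\to0$ and $\bar n\to\infty$, (H3) holds as soon as $F_u\to F_x$ weakly when $d(u,x)\to0$. Hypothesis (H5) leaves the joint law of the magnitudes $|\varepsilon_i|$ unrestricted.

## 4. Asymptotic results

Proposition 4.1 describes the functional. Its constants do not depend on the law.

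**Proposition 4.1.**

(a) System (1) has at most one solution. Every law whose atoms all have mass less than $a$ is regular. Every regular law has $\lambda(G)>0$.

(b) Let $G$ be regular, with associated $H,U,v,\sigma,\lambda$. Suppose that $\delta=\delta_G(G',G)\le c\lambda$. Then $G'$ is regular, $\lambda(G')\ge\lambda/2$, and
$$\|z(G')-z(G)\|\le \frac{C\sigma\delta}{\lambda},\qquad \|v(G')-v\|\le \frac{C\|v\|\delta}{\lambda},$$
$$\big\|H\{z(G')-z(G)\}+(G'-G)U\big\|\le \frac{C\delta^2}{\lambda}.$$
In particular, $\theta(G')-\theta(G)=-v\cdot(G'-G)U+O(\|v\|\delta^2/\lambda)$.

(c) For regular $G$, we have $\|v(G)\|\ge\sigma(G)$ and $c\|v(G)\|\le\Sigma(G)\le2\|v(G)\|$.

**Theorem 4.2.** Under (H1)–(H3),
$$T_n=\frac{\hat\theta-\theta(x)-B_n}{\widehat{se}}\xrightarrow{d}\mathrm N(0,1),\qquad \frac{\widehat{se}}{\tau\,\Sigma(F_x)}\xrightarrow{\mathrm P}1 .$$
For large $n$, on $\{N>0\}$, we have $|B_n|\le C\Sigma(F_x)\omega$. The term $B_n$ may be omitted if $n\phi(h)\omega^2\to0$.

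If each $F_u$ is symmetric about a point $\theta(u)$, then also
$$|B_n|\le\beta:=\sup_{u\in B(x,h)}|\theta(u)-\theta(x)|,$$
and $B_n$ may be omitted if $n\phi(h)\beta^2/\sigma^2(x)\to0$.

The scale $\hat s$ can also be used with other scores in a two-step estimator.

**Corollary 4.3.** Let the process be fixed. Assume (H1), (H2), $h\to0$, and $F_u\to F_x$ weakly as $d(u,x)\to0$. Then Theorem 4.2 applies.

Further, let $g$ be continuous, nondecreasing and $C^1$ outside a finite set of kinks, with $(1+y^2)g'(y)$ bounded. Let $\mu$ satisfy $F_xg(R)=0$, where $R=(y-\mu)/\sigma(x)$. Suppose that $R$ is $F_x$-a.s. not a kink and that $\gamma_1=F_xg'(R)>0$. Put $\gamma_2=F_x\{Rg'(R)\}$.

Let $\hat\mu$ and $\bar\mu$ be zeros in $t$ of $\hat Gg((\cdot-t)/\hat s)$ and $\bar Gg((\cdot-t)/\sigma(\bar G))$, respectively. Then $\bar\mu-\mu=O_p(\omega)$ and
$$\frac{\hat\mu-\bar\mu}{\tau}\xrightarrow{d}\mathrm N(0,F_x\iota^2),\qquad \iota=\frac{\sigma(x)g(R)+\gamma_2\,e_2\cdot H^{-1}(U-ae_2)}{\gamma_1},$$
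where $H$ and $U$ are those of $F_x$.

For symmetric $F_x$ and odd $g$ we have $\gamma_2=0$, and the variance formula of Almanjahie et al. (2020) is recovered. We now turn to finite samples.

**Theorem 4.4.**

(a) Under (H4), if $\omega\le c\lambda$, then on $\{N>0\}$
$$\mathcal D_X(T_n)\le C\Big(\frac1{\lambda\sqrt N}+\omega^2\Big).$$

(b) Assume only (H1). For an integer $k\ge1$, compute $\hat\theta$ and $\widehat{se}$ with equal weights from the first $k$ observations whose covariate lies in $B(x,h)$. Then
$$\mathcal D\Big(\frac{\hat\theta-\theta(x)}{\widehat{se}}\Big)\le C\Big(\frac1{\lambda\sqrt k}+\sqrt k\,\omega\Big)+\mathrm P(m<k).$$

To assess these bounds, consider $N$ equally weighted independent observations from $G$. Let $\mathcal R(N,\lambda)$ be the supremum of $\mathcal D\{(\hat\theta-\theta(G))/\widehat{se}\}$ over all regular $G$ with $\lambda(G)\ge\lambda$.

**Theorem 4.5.** There are $\lambda_0>0$ and $N_0$, depending only on $a$, such that for $0<\lambda\le\lambda_0$ and $N\ge N_0$,
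$$c\min\Big(1,\frac1{\lambda\sqrt N}\Big)\le\mathcal R(N,\lambda)\le C\min\Big(1,\frac1{\lambda\sqrt N}\Big).$$
The lower bound holds already among laws with smooth densities.

Taking $X_i\equiv x$ shows that the condition $\bar n\lambda^2\to\infty$ in (H3) cannot be replaced by any weaker lower bound on $\lambda$. Under symmetry this obstruction disappears.

**Theorem 4.6.** Assume (H5), define $\beta$ as above, and let $\kappa\ge1$. On $\{0<m\le\kappa N\}$, for every $\gamma\in(0,1]$,
$$\mathcal D_X\Big(\frac{\hat\theta-\theta(x)}{\widehat{se}_0}\Big)\le C(a,\kappa)\Big(\frac1{\sqrt N}+\gamma\Big)+\mathrm P\big(\beta\sqrt N\ge\gamma\hat s\mid X_1,\dots,X_n\big).$$
In particular, if $\beta=0$ and the responses are a.s. distinct, the left side is at most $C(a,\kappa)/\sqrt N$.

The condition $m\le\kappa N$ holds automatically when $K\ge\kappa^{-1/2}$ on $[0,1)$. The last term in the bound only asks that the bias be small relative to $\hat s/\sqrt N$.

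The order $N^{-1/2}$ cannot be improved. With equal weights, $\beta=0$ and independent errors $\pm1$, the statistic is a function of a binomial count, so it has an atom of mass at least $c/\sqrt N$.

## 5. Confidence intervals and examples

When the bias is negligible, $\hat\theta\pm\Phi^{-1}(1-\zeta/2)\,\widehat{se}$ has asymptotic coverage $1-\zeta$ under Theorem 4.2. It requires no estimate of a density or of a small-ball probability. In the settings of Theorems 4.4(b) and 4.6, the coverage error of the corresponding interval is at most twice the stated bound.

**Forecasting.** Let $(X_i)$ be a stationary Markov sequence of curves, and let $Y_i=X_{i+1}(t_0)$. This is the form of the air-pollution problem in Almanjahie et al. (2020). If $F_x$ is atomless, (H1) holds however skewed $F_x$ is. Theorem 4.4(b) then applies, and Theorem 4.2 applies under (H2) and (H3).

**Irregular volatility.** Let $Y_i=\theta(X_i)+s(X_i)\eta_i$. Here $(\eta_i)$ is a GARCH sequence with symmetric atomless innovations, independent of the design, and $s$ is any positive measurable function. Then (H5) holds. Theorem 4.6 applies even if $s$ tends to $0$, tends to $\infty$, or oscillates without limit at $x$.

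## 6. Conclusion and future research

With a jointly estimated scale, normal inference for functional ergodic data does not need symmetry. The worst-case error of our estimator is of order $\min\{1,1/(\lambda\sqrt N)\}$ in general, and of order $1/\sqrt N$ for sign-symmetric errors.

The results have limits. They do not cover the median absolute deviation or unbounded scores, and the rates concern the score in (1). Under feedback, the rate is proved only for the first-visits estimator. It remains open how far Theorem 4.6 extends when the signs of past errors influence later covariates.

## Appendix

By equivariance, we standardize the reference law $G$ so that $z(G)=z_0=(0,1)$. We write $U,V,\chi$ for the values at $z_0$, and $\delta$ for $\delta_G$.

With $y=\tan\alpha$, we have $U=(-\sin\alpha,\cos\alpha)^\top$, $V=(\cos\alpha,\sin\alpha)^\top$ and $\chi=\cos\alpha$. For $z=z_0+\Delta$,
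$$U_z=\frac{U+\chi\Delta}{\|U+\chi\Delta\|},\qquad \frac1{r_z}=\frac{\chi}{\|U+\chi\Delta\|}. \tag{3}$$
These functions are smooth in $(\alpha,\Delta)$ on $|\alpha|\le\pi/2$, $\|\Delta\|\le1/2$. Integration by parts gives
$$|(F-F')f|\le\delta(F,F')\,\sup|df/d\alpha| . \tag{4}$$
The supremum in (4) is $O(1)$ for the entries of $U_z$ and $V_zV_z^\top/r_z$. It is $O(\|\Delta\|)$ for the entries of $U_z-U$.

The first lemma is in the spirit of self-concordant analysis (Bach, 2010). Its point is that $\|H\Delta\|$, rather than $\|\Delta\|$, appears on the right. This yields the sharp power of $\lambda$.

**Lemma A.1.** Let $G$ be any law such that $H=H_G(z_0)$ has least eigenvalue $\lambda>0$. For $\|\Delta\|\le1/2$,
$$\|H_G(z_0+\Delta)H^{-1}-I\|\le C\|H\Delta\|/\lambda .$$

**Proof of Lemma A.1.** Put $p=\chi U=UU^\top e_2$ and $b=\chi V\cdot\Delta$. Then $U+\chi\Delta=(1+p\cdot\Delta)U+bV$, so $V_z$ is the unit vector along $(1+p\cdot\Delta)V-bU$. By (3),
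$$\frac{V_zV_z^\top}{r_z}=\frac{\chi VV^\top}{1+p\cdot\Delta}-\frac{\chi(V\cdot\Delta)(pV^\top+Vp^\top)}{(1+p\cdot\Delta)^2}+O\big(\chi(V\cdot\Delta)^2\big).$$

Let $e$ be a unit eigenvector of $H=G(\chi VV^\top)$ for $\lambda$, so that $G\{\chi(V\cdot e)^2\}=\lambda$. Put $p_0=ee^\top e_2$ and $k_0=1/(1+p_0\cdot\Delta)$. We have
$$\|p-p_0\|\le\|UU^\top-ee^\top\|=|V\cdot e| .$$
Replacing $p$ by $p_0$ and integrating gives
$$H_G(z)=k_0H-k_0^2\{p_0(H\Delta)^\top+(H\Delta)p_0^\top\}+E_1+E_2 .$$
Here $E_1=G(j\chi VV^\top)$ for a function $j$ with $|j|\le C\|\Delta\||V\cdot e|$. By the Cauchy–Schwarz inequality,
$$\|E_2\|\le C\,G\big\{\chi|V\cdot\Delta||V\cdot e|+\chi(V\cdot\Delta)^2\big\}\le C\big\{(\lambda\Delta^\top H\Delta)^{1/2}+\Delta^\top H\Delta\big\}\le C\|H\Delta\| .$$
For a unit vector $\xi$, the same inequality gives
$$\|E_1H^{-1}\xi\|\le C\|\Delta\|\,G\{\chi|V\cdot e||V\cdot H^{-1}\xi|\}\le C\|\Delta\|(\lambda\,\xi^\top H^{-1}\xi)^{1/2}\le C\|\Delta\| .$$
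Finally, $|k_0-1|\le2\|\Delta\|$, $\|\Delta\|\le\|H\Delta\|/\lambda$ and $\|H^{-1}\|=1/\lambda$. These bounds prove the lemma. □

**Proof of Proposition 4.1.** (a) The function $L(z)=\int(r_z(y)-|y|)\,dG(y)-as$ is finite and convex. On $\{s>0\}$ it has gradient $GU_z-ae_2$ and Hessian $H_G(z)$.

A point mass is not regular, since $\|U_z\|=1>a$. For any other law $H_G(z)$ is positive definite, because distinct values of $y$ give non-parallel vectors $V_z(y)$. This proves uniqueness and $\lambda(G)>0$.

For $z\ne0$, we have $L(\varrho z)/\varrho\to\|z\|-as>0$ as $\varrho\to\infty$. So $L$ attains its minimum on $\{s\ge0\}$. At $(t,0)$ its derivative in the direction $e_2$ is $G(\{t\})-a$. If this is negative for every $t$, the minimizer has $s>0$.

(b) Put $\xi=(G'-G)U$ and $H'=H_{G'}(z_0)$. By (4), $\|\xi\|+\|H'-H\|\le C\delta$. For small $c$ it follows that $\|H'^{-1}\|\le2/\lambda$ and $H'H^{-1}=I+O(\delta/\lambda)$.

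On the ball $\|\zeta\|\le2\|\xi\|$, define
$$\Psi(\zeta)=G'U_{z_0+H'^{-1}\zeta}-ae_2 .$$
Then $\Psi(0)=\xi$. By Lemma A.1 applied to $G'$, the Jacobian of $\Psi$ is $I+O(\delta/\lambda)$. Thus $\zeta\mapsto\zeta-\Psi(\zeta)$ is a contraction of the ball, and its fixed point satisfies $\|\zeta+\xi\|\le C\delta^2/\lambda$.

Hence $G'$ is regular, with $\Delta:=z(G')-z_0=H'^{-1}\zeta$. This gives
$$\|\Delta\|\le C\delta/\lambda,\qquad H\Delta=HH'^{-1}\zeta=-\xi+O(\delta^2/\lambda).$$
The expansion of $\theta$ follows from $e_1\cdot\Delta=v\cdot H\Delta$.

Lemma A.1 also gives $H_{G'}(z(G'))H^{-1}=I+E$ with $\|E\|\le C\delta/\lambda$. Transposing and inverting,
$$H_{G'}(z(G'))^{-1}=(I+E^\top)^{-1}H^{-1}.$$
The claims on $v(G')$ and $\lambda(G')$ follow.

(c) Since $\|H\|\le1$ and $\|U-ae_2\|\le2$, only the lower bound on $\Sigma$ needs proof. Put $u=v/\|v\|$ and $f(\alpha)=u\cdot(U-ae_2)$. We have $f'=-u\cdot V$ and $e_2\cdot Hu=0$. Therefore
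$$G\sin\alpha=0,\qquad G\cos\alpha=a,\qquad G\{\cos\alpha\sin\alpha\,f'(\alpha)\}=0 .$$

Suppose the bound fails. By compactness, there are a law on $[-\pi/2,\pi/2]$ and a unit vector $u$ that satisfy these three identities with $f=0$ a.s.

The function $f$ is a unit sinusoid minus a constant of modulus less than $1$. It has exactly two zeros on the circle, and $f'$ has opposite nonzero signs at them. By the first two identities, the law charges both zeros, and they satisfy $\alpha_1<0<\alpha_2$. So $\sin\alpha\,f'(\alpha)$ has the same nonzero sign at both. The third identity then forces $\cos\alpha_1=\cos\alpha_2=0$, contradicting $a>0$. □

For the standardized law $G$, keep $f=v\cdot(U-ae_2)/\|v\|$, and put $Q=\sum_iw_i^2f(Y_i)^2/\tau^2$. Thus $Gf=0$ and $c\le Gf^2\le4$.

**Lemma A.2.** Let $\delta(\tilde G,G)\le\tilde\omega$ and $\hat\delta=\delta(\hat G,\tilde G)$. If $\hat\delta+\tilde\omega\le c\lambda(G)$, then
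$$\frac{\hat\theta-\theta(\tilde G)}{\|v\|}=-(\hat G-\tilde G)f+O\Big(\frac{\hat\delta(\hat\delta+\tilde\omega)}{\lambda(G)}\Big),\qquad \frac{\widehat{se}}{\tau\|v\|}=\sqrt Q+O\Big(\frac{\hat\delta+\tilde\omega}{\lambda(G)}\Big).$$

**Proof of Lemma A.2.** Apply Proposition 4.1(b) to $(G,\tilde G)$. Since $\|z(\tilde G)-z_0\|\le1/2$, we have $\delta_{\tilde G}\le C\delta_G$. We may therefore apply it again, to $(\tilde G,\hat G)$, and obtain
$$\hat\theta-\theta(\tilde G)=-v(\tilde G)\cdot(\hat G-\tilde G)U_{z(\tilde G)}+O\big(\|v\|\hat\delta^2/\lambda(G)\big).$$
By (4), replacing $v(\tilde G)$ by $v$ and $U_{z(\tilde G)}$ by $U$ costs $O(\|v\|\hat\delta\tilde\omega/\lambda(G))$.

Next apply Proposition 4.1(b) to $(G,\hat G)$. Uniformly in $y$,
$$v(\hat G)\cdot(U_{\hat z}-ae_2)=\|v\|\{f+O((\hat\delta+\tilde\omega)/\lambda(G))\}.$$
The triangle inequality in $\ell^2$ gives the second claim. □

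**Proof of Theorem 4.2.** Take $G=F_x$, $\tilde G=\bar G$ and $\tilde\omega=\omega$.

By (H1), for each $y$ the sum $\sum_iK_i\{\mathbf 1(Y_i\le y)-F_{X_i}(y)\}$ is a martingale with second moment at most $\bar n$. Since $\sum_iK_i=\sqrt N/\tau$, (H2) gives
$$\hat\delta\le C\|\hat G-\bar G\|_{L^2(\nu)}=O_p(\tau). \tag{5}$$
By (H3), $(\hat\delta+\omega)/\lambda\to0$ in probability.

Put $\varsigma^2=Gf^2$. By (4), $F_{X_i}f=O(\omega)$ and $F_{X_i}f^2=\varsigma^2+O(\omega)$ whenever $K_i>0$. The martingale $\sum_iK_i^2\{f^2(Y_i)-F_{X_i}f^2\}$ has variance $O(\bar n)$, so $Q=\varsigma^2+o_p(1)$. Lemma A.2 now gives $\widehat{se}/(\tau\Sigma(F_x))\to1$ in probability, and
$$T_n=-\frac1{\varsigma\sqrt N}\sum_iK_i\{f(Y_i)-F_{X_i}f\}+o_p(1).$$

After division by $\varsigma\sqrt{\bar n}$, the summands are martingale differences bounded by $C/\sqrt{\bar n}$. Their conditional variances sum to $(N/\bar n)(1+O(\omega))$, which tends to $1$ in probability. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the normal limit.

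The bound $|B_n|\le C\Sigma(F_x)\omega$ follows from Proposition 4.1(b) and (c). Under symmetry, $\bar G\psi((\cdot-t)/s)$ is negative for $t>\theta(x)+\beta$ and positive for $t<\theta(x)-\beta$, whatever $s$ is. Hence $|B_n|\le\beta$. The statements on omitting $B_n$ follow from $1/\tau\le\sqrt m$, $\mathrm Em=n\phi(h)$ and $\Sigma(F_x)\ge c\sigma(x)$. □

**Proof of Corollary 4.3.** Dominated convergence gives $\omega\to0$, so (H3) holds.

Write $g_{t,s}=g((\cdot-t)/s)$ and $\bar s=\sigma(\bar G)$. Both $\hat G$ and $\bar G$ tend weakly to $F_x$ in probability, and $\hat s,\bar s\to1$. Monotonicity and $\gamma_1>0$ then give $\hat\mu,\bar\mu\to\mu$. Now decompose
$$0=(\hat G-\bar G)g_{\hat\mu,\hat s}+\bar G(g_{\hat\mu,\hat s}-g_{\bar\mu,\bar s}).$$

As $(t,s)\to(\mu,1)$, the function $(1+y^2)(g_{t,s}-g_{\mu,1})'$ tends to $0$ in $L^2(\nu)$, by dominated convergence. By (5) and integration by parts, the first term is $(\hat G-\bar G)g_{\mu,1}+o_p(\tau)$.

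The derivatives of $g_{t,s}$ in $(t,s)$ are bounded near $(\mu,1)$. They are also jointly continuous at $(y,\mu,1)$ for $F_x$-almost every $y$. So the second term equals
$$-(\gamma_1+o_p(1))(\hat\mu-\bar\mu)-(\gamma_2+o_p(1))(\hat s-\bar s).$$

Proposition 4.1(b) for $(\bar G,\hat G)$ gives $\hat s-\bar s=-e_2\cdot H^{-1}(\hat G-\bar G)U+o_p(\tau)$. Hence $\hat\mu-\bar\mu=(\hat G-\bar G)\iota+o_p(\tau)$, and the martingale argument above applies.

The same decomposition for the pair $(F_x,\bar G)$, together with (4), gives $\bar\mu-\mu=O_p(\omega)$. □

**Lemma A.3.** Let $W=\sum W_i$ and $\Xi=\sum\Xi_i$, where the pairs $(W_i,\Xi_i)$ are independent and centred. The $W_i$ are real, and the $\Xi_i$ lie in a separable seminormed space. Suppose that
$$\mathrm EW^2=1,\qquad |W_i|\le M\rho,\qquad \|\Xi_i\|\le M,\qquad \sum_i\mathrm E|W_i|\|\Xi_i\|\le M,\qquad \mathrm E\|\Xi\|^6\le M .$$
Put $A=M\rho(1+\|\Xi\|)^3$. If $|T-W|\le A$ on $\{A\le1\}$, then $\mathcal D(T)\le C(M)\rho$.

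**Proof of Lemma A.3.** We use Theorem 2.1 of Chen and Shao (2007). It states that, whenever $A_i$ does not depend on the $i$th pair,
$$\mathcal D(W\pm A)\le6.1\sum_i\mathrm E|W_i|^3+\mathrm E|WA|+\sum_i\mathrm E|W_i(A-A_i)| .$$
Take $A_i=M\rho(1+\|\Xi-\Xi_i\|)^3$. Then
$$|A-A_i|\le3M\rho\|\Xi_i\|(1+M+\|\Xi-\Xi_i\|)^2,$$
and $\mathrm E\|\Xi-\Xi_i\|^2\le\mathrm E\|\Xi\|^2$ by Jensen's inequality. So all three terms are at most $C(M)\rho$.

Finally, $\mathrm P(A>1)\le\mathrm EA\le C(M)\rho$, and $W-A\le T\le W+A$ outside that event. □

**Proof of Theorem 4.4.** (a) Condition on the design and write $F_i=F_{X_i}$. Take $G=\tilde G=\bar G$. By Proposition 4.1(b), $\lambda(G)\ge\lambda/2$ and $\delta_G(F_i,G)\le C\omega$ whenever $K_i>0$. Put $\rho=1/(\lambda\sqrt N)$ and
$$\varsigma_0^2=N^{-1}\sum_iK_i^2\,\mathrm{Var}f(Y_i),\qquad \varsigma_1^2=\mathrm EQ .$$
By (4), $\varsigma_0^2\ge c$ and $0\le\varsigma_1^2-\varsigma_0^2\le C\omega^2$. Define
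$$W_i=-\frac{K_i\{f(Y_i)-F_if\}}{\varsigma_0\sqrt N},\qquad \Xi_i=\frac{K_i}{\sqrt N}\Big(\mathbf 1(Y_i\le\cdot)-F_i,\ K_i\{f^2(Y_i)-F_if^2\}\Big)\in L^2(\nu)\times\mathbb R .$$
Rosenthal's inequality in Hilbert space gives $\mathrm E\|\Xi\|^6\le C$. The other moment conditions of Lemma A.3 are immediate.

We have $\hat\delta\le C\tau\|\Xi\|$, $|W|\le C\|\Xi\|$ and $|Q-\varsigma_1^2|\le\|\Xi\|/\sqrt N$. When $\rho\|\Xi\|\le c$, Lemma A.2 therefore gives
$$(\varsigma_1/\varsigma_0)T_n=W+O(\rho\|\Xi\|^2).$$
Apply Lemma A.3. Removing the factor $\varsigma_1/\varsigma_0$ costs $O(\omega^2)$.

(b) Take $G=\tilde G=F_x$ and $\rho=1/(\lambda\sqrt k)+\sqrt k\,\omega$. We may assume $\rho\le1$. If $m<k$, append artificial visits with independent responses of law $G$. This changes the statistic with probability at most $\mathrm P(m<k)$.

Let $Y_{(j)}$ be the response at the $j$th visit and $F_{(j)}$ its conditional law. Let $Z_j$ be the randomized probability integral transform of $Y_{(j)}$ under $F_{(j)}$. Visits are determined by the covariates, so (H1) and Doob's optional skipping show that $Z_1,\dots,Z_k$ are independent and uniform. Moreover, $Y_{(j)}=F_{(j)}^{-1}(Z_j)$ a.s.

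Put $Y_j^0=G^{-1}(Z_j)$, and let $\hat G^0$ be the empirical law of these variables. Define
$$q(Z)=\nu\{y:F^-(y)<Z\le F^+(y)\}.$$
Then $0\le q\le\pi$, $\mathrm Eq(Z_j)=\omega$ and $\delta(\hat G,\hat G^0)\le k^{-1}\sum_jq(Z_j)$. With $\varsigma^2=Gf^2$, set
$$W_j=-\frac{f(Y_j^0)}{\varsigma\sqrt k},\qquad \Xi_j=\frac1{\sqrt k}\Big(\mathbf 1(Y_j^0\le\cdot)-G,\ f^2(Y_j^0)-\varsigma^2,\ \frac{q(Z_j)-\omega}{\rho}\Big).$$
Since $\rho\sqrt k\ge1$ and $\rho^2\ge4\omega$, we have $\|\Xi_j\|\le C$ and $\sum_j\mathrm E\|\Xi_j\|^2\le C$. The Cauchy–Schwarz and Rosenthal inequalities give the remaining moment conditions of Lemma A.3.

Furthermore, $\sqrt k\,\delta(\hat G,\hat G^0)\le\rho(1+\|\Xi\|)$. By (4),
$$\sqrt k\,\hat Gf=-\varsigma W+O\big(\rho(1+\|\Xi\|)\big),\qquad \hat\delta+|Q-\varsigma^2|\le C(1+\|\Xi\|)/\sqrt k .$$
When $\rho(1+\|\Xi\|)\le c$, Lemma A.2 shows that the statistic equals $W+O(\rho(1+\|\Xi\|)^2)$. Lemma A.3 completes the proof. □

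**Proof of Theorem 4.5.** The upper bound is Theorem 4.4(a) with $\omega=0$.

For the lower bound, we first allow an atom at $+\infty$. Formulas (3) and (4), Lemma A.1 and Proposition 4.1(b) remain valid, with $U_z(+\infty)=-e_1$.

*Step 1: an explicit family.* Put masses $p=(p_0,p_1,q)$ at $0,1,+\infty$, and let $\eta=1-a^2-2q$. We work with $\eta>0$, near the point $p^*$ at which $p_0=p_1$ and $\eta=0$.

Write $U_z(j)=(\sin\alpha_j,\cos\alpha_j)^\top$ for $j=0,1$, and put $\Omega=\alpha_0-\alpha_1$. System (1) becomes $p_0e^{i\alpha_0}+p_1e^{i\alpha_1}=a+iq$. Its solution is
$$4p_0p_1\sin^2(\Omega/2)=\eta,\qquad \alpha_1=\arctan(q/a)-\arg(p_0e^{i\Omega}+p_1),\qquad \theta(p)=\frac{\sin\alpha_0\cos\alpha_1}{\sin\Omega}.$$
Hence $\theta(p)=\eta^{-1/2}g(p,\sqrt\eta)$, where $g$ is smooth near $(p^*,0)$ and $g_0=g(p^*,0)>0$. By (2), the index $\lambda$ of this law is of exact order $\eta$.

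Fix $p$ with $p_0=p_1$ and $\eta$ small. In the coordinates $(p_0,q)$, let $\ell$ be the constant gradient of $\eta$, and put $A=g_0\eta^{-3/2}/2$. Then
$$\nabla\theta(p)=-A\{\ell+O(\eta)\},\qquad \nabla^2\theta(p)=\frac{3A}{2\eta}\{\ell\ell^\top+O(\eta)\}.$$
The third derivatives are $O(A/\eta^2)$ within distance $\eta/4$ of $p$.

*Step 2: expansion of the statistic.* Let $\hat p$ be the vector of sample frequencies, $Z=\sqrt N(\hat p-p)$ and $\rho=1/(\eta\sqrt N)$. Put
$$S^2=\mathrm{Var}(\nabla\theta(p)\cdot Z),\qquad W=\nabla\theta(p)\cdot Z/S,\qquad \varsigma^2=4q(1-q).$$
Then $S=A(\varsigma+O(\eta))$ and $\ell\cdot Z=-\varsigma W+O(\eta\|Z\|)$.

Differentiating (1) in $p$ shows that $N\widehat{se}^{\,2}$ is the multinomial variance $S^2$ evaluated at $\hat p$. For $\rho\|Z\|\le c$, Taylor's formula gives
$$\frac{\sqrt N\{\theta(\hat p)-\theta(p)\}}{S}=W+\tfrac34\varsigma\rho W^2+O\big(\rho\eta\|Z\|^2+\rho^2\|Z\|^3\big),$$
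$$\frac{\sqrt N\,\widehat{se}}{S}=1+\tfrac32\varsigma\rho W+O\big(\rho\eta\|Z\|+\rho^2\|Z\|^2\big).$$
The studentized statistic therefore satisfies
$$T=W-\tfrac34\varsigma\rho W^2+O\big((\rho\eta+\rho^2)(1+\|Z\|)^3\big). \tag{6}$$

Now replace the three atoms by narrow smooth bumps, placing the third far to the right. Let $\hat p$ denote the frequencies of the bumps. There are finitely many values of $\hat p$, and Proposition 4.1(b) gives continuity at each one with $\rho\|Z\|\le c$. We can therefore choose the bumps so that (6) remains true and the index remains at least $c\eta$.

*Step 3: conclusion.* Let $J$ be an increasing bijection of $\mathbb R$ with slope at least $1/2$, equal to $w-\frac34\varsigma\rho w^2$ for $|w|\le1/(3\rho)$.

Apply Lemma A.3 with $\Xi=Z$ and with $\rho\eta+\rho^2$ in place of $\rho$. Its condition on $W_i$ holds because $N^{-1/2}=\rho\eta$. We obtain $\mathcal D(J^{-1}(T))\le C(\rho\eta+\rho^2)$.

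Since $J^{-1}(1)\ge1+\frac34\varsigma\rho$, there are constants $\eta_0,\rho_0>0$ such that, for $\eta\le\eta_0$ and $\rho\le\rho_0$,
$$\mathrm P(T\le1)-\Phi(1)\ge c\rho-C(\rho\eta+\rho^2)\ge c\rho/2 .$$
Choose $\eta=\max\{C\lambda,\,1/(\rho_0\sqrt N)\}$, with $C$ large enough that the index is at least $\lambda$. This choice satisfies $\eta\le\eta_0$ when $\lambda\le\lambda_0$ and $N\ge N_0$, and it proves the lower bound. □

**Proof of Theorem 4.6.** In this proof, constants may also depend on $\kappa$. Following Efron (1969), we condition on the magnitudes $|\varepsilon_i|$, as well as on the design. The signs $\eta_i$ are then independent and uniform on $\{-1,1\}$.

The equation $\sum_iw_i\chi(\varepsilon_i/s)=a$ has a unique root, which depends only on the magnitudes. By equivariance, take this root to be $1$ and take $\theta(x)=0$. We shall not show that $\hat s$ is near $1$. We show instead that the scores at the two scales are close.

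*Step 1: notation.* Put $b_i=\sqrt Nw_i$, so that $b_i\le N^{-1/2}$ and $\sum b_i^2\le1$. Define
$$M(s)=\sum_ib_i\psi(\varepsilon_i/s),\qquad \varsigma^2=\sum_ib_i^2\psi^2(\varepsilon_i),\qquad W=M(1)/\varsigma,$$
$$d_i(s)=\psi(|\varepsilon_i|/s)-\psi(|\varepsilon_i|),\qquad D(s)=\Big|\sum_iw_i\chi(\varepsilon_i/s)-a\Big| .$$
Since $|\psi|\ge1-\chi$, the Cauchy–Schwarz inequality gives $\varsigma^2\ge N(1-a)^2/m\ge c$.

The differences $\chi(\varepsilon_i/s)-\chi(\varepsilon_i)$ all have the same sign. Also, $\psi^2+\chi^2=1$ implies $d_i(s)^2\le2|\chi(\varepsilon_i/s)-\chi(\varepsilon_i)|$. Since $b_i^2\le w_i$,
$$\sum_ib_i^2d_i(s)^2\le2D(s). \tag{7}$$

*Step 2: a seminorm of the signs.* Let $I_k=\{s>0:D(s)\le2^k/N\}$, which is an interval containing $1$. Define
$$\Lambda=\sup_{y\ge0}\Big|\sum_ib_i\eta_i\mathbf 1(|\varepsilon_i|>y)\Big|+\sum_{k\ge0}2^{-k}\sqrt N\,\sup_{s\in I_k}\Big|\sum_ib_i\eta_id_i(s)\Big| .$$
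This is a seminorm of the vector $(\eta_i)$. Its first term has bounded sixth moment, by the inequalities of Lévy and Khinchine.

For the other terms, consider each side of $s=1$ separately. There the $|d_i|$ are monotone, and $\Theta(s)=\sum b_i^2d_i(s)^2$ is continuous and monotone. Hence
$$\sum_ib_i^2\{d_i(s)-d_i(s')\}^2\le|\Theta(s)-\Theta(s')| .$$
Khinchine's inequality gives $\|M(s)-M(s')\|_{L^6}\le C|\Theta(s)-\Theta(s')|^{1/2}$.

Chain over the dyadic subdivisions of the range of $\Theta$ on $I_k$. By (7), the largest increment at level $j$ has $L^6$ norm at most $C2^{j/6}2^{-j/2}(2^k/N)^{1/2}$. Summing over $j$, the $k$th supremum has $L^6$ norm at most $C(2^k/N)^{1/2}$. Thus $\mathrm E\Lambda^6\le C$.

Let $\Lambda_i$ be the value of the seminorm at the $i$th unit vector. By (7) and monotonicity on each side of $1$,
$$\sum_ib_i^2\sup_{s\in I_k}d_i(s)^2\le2^{k+2}/N .$$
Minkowski's inequality then gives $\sum_i\Lambda_i^2\le C$. In particular, $\max_i\Lambda_i\le C$ and $\sum_ib_i\Lambda_i\le C$. So the moment conditions of Lemma A.3 hold with $\|\Xi\|=\Lambda$ and $\rho=N^{-1/2}+\gamma$.

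The functions $\psi$ and $\chi'$ are odd and of bounded variation. With the definition of $\Lambda$, this gives, for every $s>0$,
$$|M(s)|+\Big|\sum_ib_i\chi'(\varepsilon_i/s)\Big|\le C\Lambda,\qquad |M(s)-M(1)|\le\Lambda\{N^{-1/2}+2\sqrt N\,D(s)\}. \tag{8}$$

*Step 3: linearization.* Suppose that $\beta\sqrt N<\gamma\hat s$ and $\rho(1+\Lambda)^3\le c$. Put $t=\hat\theta/\hat s$. For $w_i>0$,
$$|\varepsilon_i/\hat s-R_i-t|\le\gamma/\sqrt N .$$
Since $\psi'=\chi^3$, Jensen's inequality gives $\Gamma:=\sum_iw_i\psi'(R_i)\ge a^3$.

The function $j(y)=\sum_iw_i\psi(R_i+y)$ is increasing, with $j(0)=0$, $j'(0)=\Gamma$ and $|j''|\le C$. Hence $|j(y)|\ge c\min(|y|,1)$. Moreover,
$$j(t-\gamma/\sqrt N)\le M(\hat s)/\sqrt N\le j(t+\gamma/\sqrt N).$$
By (8), it follows that $|t|\le C(1+\Lambda)/\sqrt N$.

Taylor expansions of the two estimating equations, together with (8), now give
$$M(\hat s)=\sqrt N\,t\,\Gamma+O\big(\rho(1+\Lambda)^2\big),$$
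$$D(\hat s)\le|t|\Big|\sum_iw_i\chi'(\varepsilon_i/\hat s)\Big|+C\Big(t^2+\frac{\gamma}{\sqrt N}\Big)\le\frac{C\rho(1+\Lambda)^2}{\sqrt N}.$$
Inserting the last bound in (8) and (7), and using $\rho/\sqrt N\le\rho^2$, we obtain
$$\sqrt N\,t\,\Gamma=M(1)+O\big(\rho(1+\Lambda)^3\big),\qquad \Big\{\sum_ib_i^2\psi^2(R_i)\Big\}^{1/2}=\varsigma+O\big(\rho(1+\Lambda)\big).$$
The ratio of the two left sides is $\hat\theta/\widehat{se}_0$. Since $|W|\le C\Lambda$, this ratio equals $W+O(\rho(1+\Lambda)^3)$.

Apply Lemma A.3 to the statistic that equals $\hat\theta/\widehat{se}_0$ on $\{\beta\sqrt N<\gamma\hat s\}$ and equals $W$ elsewhere. Integrating over the magnitudes gives the stated bound.

For the last assertion, we may assume $N>1/a$. Then $\max_iw_i\le1/N<a$, so distinct responses give $\hat s>0$ by Proposition 4.1(a). It remains to take $\gamma=N^{-1/2}$. □
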